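# Random Permutations Beat Independent Sampling in Coordinate Descent on Every Ill-Conditioned Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent is often run by reshuffling the coordinates before each epoch, which is observed to be faster than sampling them independently. This advantage has been proved only for essentially permutation-invariant Hessians. Kim, Lee and Yun (2025) conjectured an explicit rate that would extend it to all positive definite quadratics. We prove their conjecture, in every dimension, whenever the normalized Hessian has smallest eigenvalue $\sigma\le1/500$. In this range we also show that the worst-case relaxation time is $1/(2\sigma)+1/2$ epochs, up to an additive error of $80\sigma^2$. The main tool is a stability inequality for randomly ordered products of projections. For larger $\sigma$ we obtain the bound $1/(2\sigma)+10$, and the conjecture remains open.

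## 1 Introduction

Coordinate descent minimizes an objective over one variable at a time, and its speed depends on the order in which the variables are visited. Randomized coordinate descent (RCD) draws every index independently and has a simple theory (Leventhal and Lewis, 2010; Nesterov, 2012). Solvers in machine learning often use random-permutation coordinate descent (RPCD) instead, which visits all indices once per epoch in a fresh random order (Hsieh et al., 2008).

Whether RPCD is really the faster method is unresolved even for quadratics. Li and Sun (2026) recently showed that the two complexities have the same order, but such a result cannot rank them. Kim et al. (2025) observed that, with $n$ coordinates and smallest normalized eigenvalue $\sigma$, the asymptotic contraction factor of RCD per epoch is at least $(1-\sigma/n)^{2n}$. They conjectured that, for small $\sigma$, the factor of RPCD never exceeds this number. There is very little room. As $n\to\infty$ the threshold tends to $e^{-2\sigma}$, while RPCD can be as slow as $(1-\sigma)/(1+\sigma)$, and the two differ by about $\frac23\sigma^3$. A proof must therefore be exact in the first two orders of $\sigma$, uniformly in the dimension and in the largest eigenvalue.

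We prove the conjecture for $\sigma\le1/500$, with no other assumption on the Hessian and also for block updates. Hence RPCD is asymptotically strictly faster than RCD on each such problem. Our analysis measures how the expected output of an epoch changes when indices are deleted. We show that these changes, which contain the whole effect of sampling without replacement, have a favorable sign after averaging over time. We do not settle the conjecture for $1/500<\sigma\le1$.

## 2 Related Work

### 2.1 Coordinate Descent with Random Permutations

A fixed cyclic order can be slower than RCD by a factor of order $n^2$ (Sun and Ye, 2021). Lee and Wright (2019) showed that reshuffling repairs the permutation-invariant example behind this gap. Wright and Lee (2020) and Gürbüzbalaban et al. (2020) treated related structured Hessians. Kim et al. (2025) proved a separation from RCD on every instance of an essentially permutation-invariant class, and supported their general conjecture by numerical search.

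For general quadratics, the bound of Oswald and Zhou (2017) deteriorates with the largest eigenvalue. The bound of Sun et al. (2020) concerns the expected iterate and loses a factor $n$. The best general result we know is that of Li and Sun (2026), who obtain the complexity of RCD up to constants for smooth strongly convex functions.

### 2.2 Matrix Inequalities and Stability

Recht and Ré (2012) proposed to compare the two sampling schemes through a noncommutative arithmetic-geometric mean inequality. That inequality is false (Lai and Lim, 2020; De Sa, 2020).

We work instead with leave-one-out differences, as in the theory of algorithmic stability (Bousquet and Elisseeff, 2002). Sherman et al. (2021) used stability to control sampling without replacement in online learning. To keep exact constants, we also need differences of every higher order. We weight them as in the variance decomposition of Efron and Stein (1981).

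## 3 Problem Formulation

Let $f(w)=\frac12w^\top Aw$ with $A\in\mathbb R^{d\times d}$ positive definite. A linear term can be removed by translation. Partition the coordinates into $n\ge2$ blocks, and let $E_i$ be the orthogonal projection onto block $i$. The scalar case is $n=d$.

Exact block minimization is invariant under block-diagonal changes of variables, so we assume $E_iAE_i=E_i$. Updating block $i$ then maps $w$ to $w-E_iAw$. We write $\sigma=\lambda_{\min}(A)\in(0,1]$, and $w_k$ is the iterate after $k$ epochs of $n$ updates.

**Notations.** We use $x\cdot y$ and $|x|$ for the Euclidean inner product and norm of vectors, matrices and finite families of these. For vector-valued functions of $s\in[0,1]$, let
$$\langle g,h\rangle=\int_0^1g\cdot h\,ds,\qquad\|g\|^2=\langle g,g\rangle,\qquad\bar g=\int_0^1g\,ds,\qquad\tilde g=g-\bar g.$$
A prime denotes $d/ds$, and integrals without limits are over $s\in[0,1]$.

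In the variable $A^{1/2}w$, an update is the orthogonal projection $P_i=I-A^{1/2}E_iA^{1/2}$. An epoch in the order $\pi$ has the usual Gauss–Seidel form
$$T_\pi=P_{\pi(n)}\cdots P_{\pi(1)}=I-A^{1/2}\Gamma_\pi^{-1}A^{1/2},\qquad\Gamma_\pi=I+\sum_{k>l}E_{\pi(k)}AE_{\pi(l)}.\tag{1}$$
Note that $\Gamma_\pi+\Gamma_\pi^\top=I+A$.

**Definition 1 (Rate of RPCD).** For symmetric $X$ and a uniform permutation $\pi$, let $\mathcal TX=\mathbb E[T_\pi XT_\pi^\top]$. Reversing $\pi$ shows that $\mathcal T$ is self-adjoint. Its largest eigenvalue $\rho$ is the *rate*, and $1/(1-\rho)$ is the *relaxation time*.

The following facts are standard; see Kim et al. (2025).

**Lemma 1.** Let $\xi$ be a unit eigenvector of $A$ with eigenvalue $\sigma$.

(a) RPCD satisfies $\mathbb Ef(w_k)\le\sqrt d\,\rho^kf(w_0)$.

(b) RCD with uniform sampling satisfies $\mathbb Ef(w_k)\ge\frac\sigma2(\xi\cdot w_0)^2(1-\sigma/n)^{2nk}$.

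Conjecture 4.1 of Kim et al. (2025) states that, in the scalar case, RPCD always satisfies
$$\limsup_{k\to\infty}\big(\mathbb E|w_k|^2\big)^{1/k}\le\max\big\{(1-1/n)^n,\ (1-\sigma/n)^{2n}\big\}.\tag{2}$$

## 4 Stability of a Random Sweep

Let $Q_1,\dots,Q_n$ be orthogonal projections on a Euclidean space, and put
$$L=I-\mathbb E\big[(I-Q_{\pi(n)})\cdots(I-Q_{\pi(1)})\big].$$
We will apply this setting to both the first and the second moment of RPCD. A direction seen by only one projection cannot affect later updates of the same sweep. The following assumption lets us discard such directions. It always holds for $\Pi=I$.

**Assumption 1.** $\Pi$ is an orthogonal projection with $Q_i(I-\Pi)Q_j=0$ for all $i\ne j$.

**Leave-out differences.** Fix a vector $w$ and put $F_\emptyset=-w$. For $R\subseteq\{1,\dots,n\}$ of size $k\ge1$, let
$$F_R=\frac{(-1)^{k-1}}{k!}\sum Q_{i_k}\cdots Q_{i_1}w,$$
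where the sum is over all orderings of $R$. Expanding the product gives $Lw=\sum_{R\ne\emptyset}F_R$. Define
$$y_S(s)=\Pi\sum_{R\supseteq S,\ R\ne\emptyset}t^{|R|}F_R,\qquad t=\frac{1-s}2.\tag{3}$$
If each index takes part in the sweep with probability $t$, then $y_\emptyset$ is the projected expected decrement of $w$. The vector $y_{\{i\}}$ is the amount by which $y_\emptyset$ changes when $i$ is deleted, and the other $y_S$ are iterated differences. Finally, let
$$v=\big(Q_i(w-y_\emptyset)\big)_i,\qquad\theta=(y_{\{i\}})_i,\qquad e=\Big(\frac{y_{\{i,j\}}}{1-s}-Q_j(y_{\{i,j\}}-y_{\{i\}})\Big)_{i\ne j},$$
where $e$ is indexed by ordered pairs. The next result is proved in Section 6.

**Theorem 2.** Under Assumption 1,
$$w\cdot Lw\ \ge\ |\bar v|^2+\frac12\|\tilde v\|^2+\frac3{16}\|\theta\|^2+\int s(1-s)|e|^2.$$

**Remark 1.** The residual of index $i$ at the expected iterate is $v_i$. Without replacement, index $i$ is evaluated at an iterate that has not used it, and its residual becomes $v_i+Q_i\theta_i$. Bounding this correction in norm loses a constant factor. Theorem 2 keeps the coefficient of $|\bar v|^2$ equal to one.

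**Bounds on the inverse.** Maximizing $2x\cdot w-w\cdot Lw$ over $w$ gives $x\cdot L^{-1}x$ when $L$ is invertible. The next theorem therefore controls relaxation times. Part (b) improves the additive constant on directions that the projections move slowly.

**Theorem 3.** Let Assumption 1 hold. Let $u=(u_i)_i$ with $u_i\in\operatorname{ran}Q_i$, and put $x=\sum_iu_i$. The following hold for every $w$.

(a) We have
$$2x\cdot w-w\cdot Lw\le|u|^2-\frac1{120n}\sum_i|\Pi u_i|^2+9|\Pi x|^2.$$

(b) Suppose $\Pi=\Pi_0+\Pi_1$ for orthogonal projections $\Pi_0,\Pi_1$. Suppose also that $\sum_i|Q_i\xi|^2\le\beta|\xi|^2$ for all $\xi\in\operatorname{ran}\Pi_0$, where $\beta\le1/20$. Then
$$2x\cdot w-w\cdot Lw\le|u|^2+\Big(\frac12+\frac54\beta\Big)|\Pi_0x|^2+9|\Pi_1x|^2.$$

## 5 Convergence of RPCD

Theorem 3 yields two complementary bounds on $I-\mathcal T$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, and let $X_{jl}$ be the entries of $X$ in an orthonormal eigenbasis. For $\lambda,\mu\ge\sigma$ put
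$$\chi=1-\frac{1-\sigma}{120n},\qquad\frac1{q(\lambda)}=\frac\chi\lambda+9\Big(1-\frac\sigma\lambda\Big),\qquad\gamma=\frac\sigma{\sqrt{\lambda\mu}},\qquad m=\frac1{1+\lambda}+\frac1{1+\mu},$$
and define
$$G_1(\lambda,\mu)=\frac{q(\lambda)}{1+\mu}+\frac{q(\mu)}{1+\lambda},$$
$$\frac1{G_2(\lambda,\mu)}=\frac\gamma{2\sigma}+\Big(\frac12+4\sigma\Big)\gamma^2+9(1-\gamma^2)+\Big(\frac12+\frac1{6\sigma}\Big)m(1-\gamma)^2.$$

**Lemma 4.** Let $X$ be symmetric.

(a) We have $I-\mathbb ET_\pi\succeq q(A)$ and $X\cdot(X-\mathcal TX)\ge\sum_{j,l}G_1(\lambda_j,\lambda_l)X_{jl}^2$.

(b) If $\sigma\le1/40$, then $X\cdot(X-\mathcal TX)\ge\sum_{j,l}G_2(\lambda_j,\lambda_l)X_{jl}^2$.

The bound $G_1$ is sharp at the bottom of the spectrum as $n\to\infty$, but it vanishes for large eigenvalues. The bound $G_2$ is slightly worse at the bottom and stays bounded away from zero. Mixing them gives the main result.

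**Ill-conditioned case.**

**Theorem 5.** If $\sigma\le1/500$, then
$$\frac1{1-\rho}\le\frac1{2\sigma}+\frac12-\frac1n+80\sigma^2.$$

**Corollary 6.** If $\sigma\le1/500$, then $\rho<(1-\sigma/n)^{2n}$, so (2) holds. Moreover, for every $w_0$ outside a hyperplane, the ratio of $\mathbb Ef(w_k)$ under RPCD to $\mathbb Ef(w_k)$ under RCD tends to zero exponentially in $k$.

**Remark 2.** Corollary 6 compares the two methods on the same instance. Kim et al. (2025) proved this comparison when $A$ is, up to sign changes, the direct sum of an identity and a matrix $\sigma I+(1-\sigma)\mathbf1\mathbf1^\top$. Here the eigenvectors, the largest eigenvalue and the blocks are arbitrary. The threshold $1/500$ has not been optimized.

**General case.**

**Theorem 7.** Let $\sigma\in(0,1]$.

(a) Every instance satisfies $1/(1-\rho)\le1/(2\sigma)+10$.

(b) For $A=\sigma I+(1-\sigma)\mathbf1\mathbf1^\top$ and $n=d$, we have $\liminf_{n\to\infty}1/(1-\rho)\ge1/(2\sigma)+1/2$.

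**Remark 3.** The example in Part (b) is that of Lee and Wright (2019). It shows that the first two terms of Theorem 5 cannot be improved uniformly in $n$. In particular, for quadratics the constant in the complexity bound of Li and Sun (2026) is now determined as $\sigma\to0$, for the asymptotic rate. Lemma 4(a) also gives $\mathbb ET_\pi\preceq(1-\sigma)I$ for $\sigma\le1/9$, where Sun et al. (2020) obtained $1-\sigma/n$.

## 6 Proof of Theorem 2

We group the differences $y_S$ by the size of $S$ and eliminate the groups from the highest order downwards.

For $i\notin S$, let
$$\delta_{i,S}=Q_i(y_{S\cup\{i\}}-y_S)+\mathbf 1[S=\emptyset]\,Q_iw.$$
For $k\ge1$, define the following families, indexed by the pairs $(i,S)$ with $|S|=k-1$ and $i\notin S$:
$$\delta_k=(\delta_{i,S}),\qquad b_k=(y_{S\cup\{i\}}),\qquad a_k=b_k-\delta_k,\qquad e_k=\frac{b_k}{1-s}-\delta_k.$$
They are empty for $k>n$. Put $\mathcal E_k=\sum_{|S|=k}|y_S|^2=|b_k|^2/k$. Then $b_1=\theta$, $e_2=e$, and $\delta_1=v+g$ with $g=(Q_i\theta_i)_i$.

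All these functions are polynomials in $s$. Moreover, $b_k$ is divisible by $(1-s)^k$ and $\delta_k$ by $(1-s)^{k-1}$. This makes the weighted integrals below finite and removes their boundary terms at $s=1$.

We use the operators
$$\mathcal Ih(s)=\int_0^sh,\qquad\Phi h=2\mathcal Ih-sh,\qquad\Psi h=sh-\mathcal Ih.$$
Their elementary properties are collected in Lemma A.2.

For $S\neq\emptyset$ we have $Q_iy_S=Q_i(y_{S\cup\{i\}}-\delta_{i,S})$. Lemma A.1(a) therefore gives, for $k\ge1$ and all $s,s_1$,
$$-\frac2k\,b_k'(s)\cdot b_k(s_1)=\delta_k(s)\cdot b_k(s_1)+\delta_{k+1}(s)\cdot a_{k+1}(s_1).\tag{4}$$
Let $c$ be a rational weight with $c(0)=1$ whose only pole in $[0,1]$ is at $1$, of order less than $k$. Setting $s_1=s$ in (4) and integrating against $c$ gives
$$\mathcal E_k(0)=\int\big(c\,\delta_k\cdot b_k+c\,\delta_{k+1}\cdot a_{k+1}-c'\mathcal E_k\big).\tag{5}$$

We have $\langle\delta_1,v\rangle=\|v\|^2-\|g\|^2+\langle\delta_1,\theta\rangle$. Combining Lemma A.1(b) with (5) for $k=1$ and $c=1$, we obtain
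$$w\cdot Lw=\|v\|^2-\|g\|^2+2|\theta(0)|^2+\mathcal S,\qquad\mathcal S:=-\langle\delta_2,a_2\rangle+\sum_{k\ge2}(-1)^{k-1}\mathcal E_k(0).\tag{6}$$

**Step 1: orders three and higher.** Let $\kappa=(1+s)/(1-s)$. For every $k$,
$$-\delta_k\cdot a_k-\kappa\,\delta_k\cdot b_k=|e_k|^2-\frac{k\,\mathcal E_k}{(1-s)^2}.\tag{7}$$
Since $\kappa'=2/(1-s)^2$, equation (5) with $k=2$ and $c=\kappa$ yields
$$\mathcal S\ge\|e\|^2-\langle\kappa\delta_3,a_3\rangle-\sum_{k\ge3}\mathcal E_k(0).\tag{8}$$

Put $c_2=(1+s-\frac32s^2)/(1-s)$ and $c_k=c_2\kappa^{k-2}$. The inequality $c_2'/c_2\ge1/(1-s^2)$ is equivalent to $1-2s+\frac32s^3\ge0$. This holds on $[0,1]$, where the minimum is $1/9$. Hence $c_2\ge1$, and for $k\ge3$,
$$c_k'\ge\frac{(2k-3)c_k}{1-s^2}\ge\frac{k\,c_{k-1}}{(1-s)^2}.$$
Summing (5) with the weights $c_k$ over $k\ge3$ and using (7), we get
$$-\langle c_2\delta_3,a_3\rangle-\sum_{k\ge3}\mathcal E_k(0)=\sum_{k\ge3}\int\Big[c_{k-1}|e_k|^2+\Big(c_k'-\frac{k\,c_{k-1}}{(1-s)^2}\Big)\mathcal E_k\Big]\ge\|e_3\|^2.\tag{9}$$

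**Step 2: order two.** Let
$$\phi=\frac{b_2}{1-s},\qquad\alpha=\frac{a_3}{1-s},\qquad\zeta=\Psi\phi-se.$$
Dividing (4) for $k=2$ by $1-s_1$ gives
$$\big(e(s)-(1-s)\phi'(s)\big)\cdot\phi(s_1)=\delta_3(s)\cdot\alpha(s_1).$$
Apply $\Psi$ in the variable $s_1$, set $s_1=s$, and integrate against $2s$. Since $\Psi\phi=\mathcal I(s\phi')$, Lemma A.2(a) turns the result into
$$2\langle se,\Psi\phi\rangle-\|\Psi\phi\|^2=2\langle s\delta_3,\Psi\alpha\rangle.$$
Equivalently,
$$\|\zeta\|^2=\|se\|^2-\Big\langle\frac{2s^2}{1-s}\delta_3,a_3\Big\rangle+2\langle s\delta_3,\mathcal I\alpha\rangle.$$
We have $s\delta_3=(1-s)(e_3-\alpha)$. By Lemma A.2(a), the last term therefore equals
$$2\langle(1-s)e_3,\mathcal I\alpha\rangle-\|\mathcal I\alpha\|^2\le\|e_3\|^2.$$
Since $\kappa=c_2+\frac34\cdot\frac{2s^2}{1-s}$, combining this with (8) and (9) gives
$$\mathcal S\ge\|e\|^2-\frac34\|se\|^2+\frac34\|\zeta\|^2.\tag{10}$$

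**Step 3: passing from order two to order one.** We bound $J=\langle\tilde\delta_2,\Phi a_2\rangle$ in terms of $\mathcal S$. Let $N=\mathcal I\tilde\delta_2$ and $\eta=\Psi\delta_2=s\tilde\delta_2-N$. Since $N(1)=0$,
$$\Phi^*\tilde\delta_2=-\eta-3N,\qquad\langle\eta,N\rangle=-\frac32\|N\|^2.$$
Also $a_2=(1-s)e-s\delta_2$ and $\Phi(s\bar\delta_2)=0$. Therefore
$$\begin{aligned}J&=\langle\eta+3N,\ \eta+N-(1-s)e\rangle\\&=\|\eta\|^2-3\|N\|^2-\langle\eta+3N,(1-s)e\rangle\\&\le\Big\|\eta-\frac{1-s}2e\Big\|^2+\frac12\|(1-s)e\|^2.\end{aligned}$$
From $\delta_2=\phi-e$ we get $\eta=\zeta+\mathcal Ie$. Lemma A.2(a) gives
$$\Big\|\mathcal Ie-\frac{1-s}2e\Big\|^2=\frac12\|\mathcal Ie\|^2+\frac14\|(1-s)e\|^2\le\int\frac{1-s}2|e|^2.$$
Using $\|h_1+h_2\|^2\le\frac32\|h_1\|^2+3\|h_2\|^2$, we obtain
$$J\le\frac32\|\zeta\|^2+\int\Big(\frac32(1-s)+\frac12(1-s)^2\Big)|e|^2.$$
Together with (10), this gives
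$$\mathcal S\ge\frac J2+\int\Big(\frac54s-s^2\Big)|e|^2\ge\frac J2+\int s(1-s)|e|^2.\tag{11}$$

**Step 4: order one.** Take $k=1$ in (4) and subtract the mean over $s$. Then apply $\Phi$ in $s_1$, set $s_1=s$, and integrate. The mean of $-2\theta'$ is $2\theta(0)$, so
$$\langle-2\theta'-2\theta(0),\Phi\theta\rangle=\langle\tilde v+\tilde g,\Phi\theta\rangle+J.$$
We have $\langle\tilde g,\Phi\theta\rangle=\langle\tilde g,\Phi g\rangle$ and $\|g\|\le\|\theta\|$. Lemma A.2(b) and (c) then give
$$\frac J2\ge\Big(\frac32-\frac1{16}\Big)\|\theta\|^2-\Big\langle\theta(0)+\frac{\tilde v}2,\Phi\theta\Big\rangle.$$
The last inner product is at most
$$2\Big\|\theta(0)+\frac{\tilde v}2\Big\|^2+\frac18\|\Phi\theta\|^2\le2|\theta(0)|^2+\frac12\|\tilde v\|^2+\frac14\|\theta\|^2.$$
Insert these bounds and (11) into (6), and use $\|v\|^2=|\bar v|^2+\|\tilde v\|^2$. The coefficient of $\|\theta\|^2$ is $-1+\frac32-\frac1{16}-\frac14=\frac3{16}$, which proves the theorem. ∎

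## 7 Conclusions

We proved that random permutations are asymptotically strictly faster than independent sampling on every quadratic with $\sigma\le1/500$, and we determined the worst-case relaxation time up to $O(\sigma^2)$.

Two questions remain. The first is the conjecture for $\sigma>1/500$, where Theorem 7 gives the conjectured relaxation time only up to an additive constant. The second is whether the term $80\sigma^2$ can be removed, which would make $(1-\sigma)/(1+\sigma)$ the exact worst-case rate for small $\sigma$.

## A Some Lemmas

We use the notation of Section 6. The first lemma gives the dynamics of the differences and expresses a whole sweep through its first half.

**Lemma A.1.** Let Assumption 1 hold.

(a) For every $S$, we have $-2y_S'=\Pi\sum_{i=1}^n\delta_{i,S\setminus\{i\}}$.

(b) We have $w\cdot Lw=\langle\delta_1,v\rangle+\sum_{k\ge1}(-1)^{k-1}\mathcal E_k(0)$.

*Proof.* If $R\ne\emptyset$ and $i\notin R$, Assumption 1 gives $Q_i\Pi F_R=Q_iF_R$. Hence
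$$\delta_{i,S}=-Q_i\sum_{R\supseteq S,\ i\notin R}t^{|R|}F_R.$$
Splitting off the leftmost factor in $F_R$ gives $|R|F_R=-\sum_{i\in R}Q_iF_{R\setminus\{i\}}$. It follows that
$$\frac d{dt}\sum_{R\supseteq S}t^{|R|}F_R=\sum_{i=1}^n\delta_{i,S\setminus\{i\}}.\tag{A.1}$$
Applying $\Pi$ proves (a).

For (b), let $s$ range over $[-1,1]$ and put $h(s)=w\cdot\sum_i\delta_{i,\emptyset}(s)$. By (A.1) with $S=\emptyset$, we have $w\cdot Lw=\frac12\int_{-1}^1h$. Part (a) gives
$$-2\sum_S(-1)^{|S|}y_S'(s)\cdot y_S(s_1)=h(s)-\sum_S\sum_{i\notin S}(-1)^{|S|}\delta_{i,S}(s)\cdot\delta_{i,S}(s_1).$$
The double sum is symmetric in $s$ and $s_1$. Thus $\Omega(s)=\sum_S(-1)^{|S|}y_S(s)\cdot y_S(-s)$ satisfies $-2\Omega'(s)=h(s)-h(-s)$. Since $\Omega(1)=0$, we get $w\cdot Lw=\int_0^1h-\Omega(0)$.

By (a), the term $S=\emptyset$ of $\Omega(0)$ equals $\int\sum_i\delta_{i,\emptyset}\cdot y_\emptyset$. Subtracting it from $\int_0^1h$ leaves $\langle\delta_1,v\rangle$. ∎

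**Lemma A.2.** Let $h$ be a vector-valued polynomial.

(a) $2\langle(1-s)h,\mathcal Ih\rangle=\|\mathcal Ih\|^2\le\frac12\int(1-s^2)|h|^2$.

(b) $\overline{\Phi h}=\int(2-3s)h$, $\ \|\Phi h\|^2\le2\|h\|^2$, and $\langle\tilde h,\Phi h\rangle\le\frac18\|h\|^2$.

(c) If $h(1)=0$, then $\langle-2h',\Phi h\rangle=3\|h\|^2$ and $\langle-2h',\Phi\tilde h\rangle=|\bar h|^2+3\|\tilde h\|^2$.

*Proof.* All the identities follow by integration by parts. The inequality in (a) follows from $|\mathcal Ih(s)|^2\le s\int_0^s|h|^2$.

The adjoint of $\Phi$ is $\Phi^*h=2K-sh$, where $K(s)=\int_s^1h$. Using $|K(s)|^2\le(1-s)\int_s^1|h|^2$, we get
$$\|\Phi^*h\|^2=2\|K\|^2+\|sh\|^2\le\int2s|h|^2\le2\|h\|^2.$$
Finally,
$$\langle\tilde h,\Phi h\rangle=-|\bar h|^2+\int s\big(3\bar h\cdot h-|h|^2\big)\le-|\bar h|^2+\frac98|\bar h|^2\le\frac18\|h\|^2.\qquad∎$$

## B Proof of Theorem 3

Write $y=y_\emptyset$. Since $x\cdot w=u\cdot\bar v+x\cdot\bar y$, Theorem 2 gives
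$$2x\cdot w-w\cdot Lw\le|u|^2+2x\cdot\bar y-\mathcal R,\tag{B.1}$$
where
$$\mathcal R=|\bar v-u|^2+\frac12\|\tilde v\|^2+\frac3{16}\|\theta\|^2+\int s(1-s)|e|^2.$$
Let $r=\delta_1-u=(\bar v-u)+\tilde v+g$. We have $\|r\|\le\|v-u\|+\|\theta\|$ and $\mathcal R\ge\frac12\|v-u\|^2+\frac3{16}\|\theta\|^2$. The Cauchy–Schwarz inequality gives
$$\|r\|^2\le8\mathcal R,\qquad\|r\|\,\|\tilde v\|\le\frac32\|v-u\|^2+\frac12\|\theta\|^2\le3\mathcal R,$$
$$\Big|\int sr\Big|\le\frac{|\bar v-u|}2+\frac{\|\tilde v\|}{\sqrt{12}}+\frac{\|\theta\|}{\sqrt3}\le\frac32\sqrt{\mathcal R}.$$
By Lemma A.1(a),
$$-2y'=\Pi x+\Pi\sum_ir_i,\qquad y(1)=0.\tag{B.2}$$

**Part (b).** Put $x_0=\Pi_0x$, $x_1=\Pi_1x$ and $z=\Pi_1y$. Since $\bar y=-\int sy'$, equation (B.2) gives
$$2x_0\cdot\bar y=\frac12|x_0|^2+\sum_iQ_ix_0\cdot\int sr_i\le\frac12|x_0|^2+\frac32\sqrt{\beta\mathcal R}\,|x_0|.\tag{B.3}$$

By duality, $|\Pi_0\sum_ir_i|\le\sqrt\beta\,|r|$. The Poincaré inequality $\|\tilde h\|\le\|h'\|/\pi$ therefore gives $\|\Pi_0\tilde y\|\le(|x_0|+\sqrt\beta\|r\|)/(2\pi)$. Since $Q_i\tilde y=-\tilde v_i$,
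$$\|(Q_i\tilde z)_i\|\le\|\tilde v\|+\frac{\sqrt\beta}{2\pi}\big(|x_0|+\sqrt\beta\|r\|\big).$$
Pair (B.2) with $\Phi\tilde z$ and use Lemma A.2:
$$|\bar z|^2+3\|\tilde z\|^2\le\frac{\sqrt3}2|x_1|\,\|\tilde z\|+\sqrt2\,\|r\|\,\|(Q_i\tilde z)_i\|.$$
With $\beta\le1/20$ and the bounds on $r$, this implies
$$|\bar z|^2\le\frac1{16}|x_1|^2+4.4\,\mathcal R+0.7\sqrt{\beta\mathcal R}\,|x_0|.$$
Consequently,
$$2x_1\cdot\bar y\le8.8|x_1|^2+\frac{|\bar z|^2}{8.8}\le9|x_1|^2+\frac{\mathcal R}2+0.08\sqrt{\beta\mathcal R}\,|x_0|.\tag{B.4}$$
Insert (B.3) and (B.4) into (B.1). Part (b) follows because
$$1.58\sqrt{\beta\mathcal R}\,|x_0|-\frac{\mathcal R}2\le\frac54\beta|x_0|^2.$$

**Part (a).** Take $\Pi_0=0$ in (B.4). By (B.1), it suffices to show $\sum_i|\Pi u_i|^2\le60n\mathcal R$.

Equation (3) gives $\sum_{j\ne i}y_{\{i,j\}}=-(1-s)\theta_i'-\theta_i$. Together with Lemma A.1(a), this yields
$$\Pi\sum_{j\ne i}e_{ij}=\Pi(u_i+r_i)+\theta_i'-\frac{\theta_i}{1-s}.$$
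Integrating against $6s(1-s)$, we obtain
$$\Pi u_i=\int6s(1-s)\,\Pi\Big(\sum_{j\ne i}e_{ij}-r_i\Big)+6\int(1-s)\theta_i.$$
Hence
$$\Big(\sum_i|\Pi u_i|^2\Big)^{1/2}\le\Big(6(n-1)\int s(1-s)|e|^2\Big)^{1/2}+\sqrt{1.2}\,\|v-u\|+\big(\sqrt{1.2}+\sqrt{12}\big)\|\theta\|.$$
By Cauchy–Schwarz, the square of the right side is at most $(6(n-1)+2.4+111)\mathcal R$. This is at most $60n\mathcal R$ for $n\ge2$. ∎

## C Proofs of Convergence Bounds

### C.1 Proof of Lemma 1

The map $\mathcal T$ preserves positive semidefiniteness. If $X=X_+-X_-$ is the decomposition into positive and negative parts, then
$$|X\cdot\mathcal TX|\le(X_++X_-)\cdot\mathcal T(X_++X_-)\le\rho|X|^2.$$
So $\mathcal T$ has norm $\rho$. With $z=A^{1/2}w_0$, we get $2\mathbb Ef(w_k)=I\cdot\mathcal T^k(zz^\top)\le\sqrt d\,\rho^k|z|^2$, which is (a).

For RCD, $\mathbb Ew_k=(I-A/n)^{nk}w_0$, and (b) follows from Jensen's inequality. ∎

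### C.2 Proof of Lemma 4

We lift the problem to $\mathbb R^{2d}$, so that each block has directions of its own. Let
$$V=\begin{pmatrix}\sqrt\sigma\,I\\(A-\sigma I)^{1/2}\end{pmatrix},\qquad U=VA^{-1/2},\qquad\hat P_i=I-VE_iV^\top.$$
Then $V^\top V=A$, the matrix $U$ is an isometry, and $\hat P_i$ is an orthogonal projection with $\hat P_iU=UP_i$.

**Part (a).** Let $Q_i=VE_iV^\top$, and let $\Pi$ project onto the last $d$ coordinates. Assumption 1 holds because $Q_i(I-\Pi)Q_j=\sigma VE_iE_jV^\top$.

For $z\in\mathbb R^d$, take $u_i=VE_iA^{-1/2}z$. Then $x=Uz$ and
$$|u|^2=z\cdot A^{-1}z,\qquad\sum_i|\Pi u_i|^2=(1-\sigma)|u|^2,\qquad|\Pi x|^2=z\cdot(I-\sigma A^{-1})z.$$
Theorem 3(a) with $w=U\xi$ gives
$$2z\cdot\xi-\xi\cdot(I-\mathbb ET_\pi)\xi\le z\cdot q(A)^{-1}z.$$
Choosing $z=q(A)\xi$ proves $I-\mathbb ET_\pi\succeq q(A)$.

Next, $\Gamma_\pi+\Gamma_\pi^\top=I+A$ implies that
$$C=I-(I+A)^{1/2}\Gamma_\pi^{-1}(I+A)^{1/2}$$
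satisfies $C^\top C=I$. This is the classical fact that over-relaxation with factor two is a product of reflections. Let $H=A(I+A)^{-1}$ and $B=I-T_\pi$. By (1), $H-B=H^{1/2}CH^{1/2}$. Cauchy–Schwarz, applied to $H^{1/2}XH^{1/2}$ and its conjugate by $C$, gives
$$\operatorname{tr}\big(X(H-B)X(H-B)^\top\big)\le\operatorname{tr}(XHXH).$$
That is, $\operatorname{tr}(XBXB^\top)\le2\operatorname{tr}(XBXH)$. Therefore
$$|X|^2-X\cdot T_\pi XT_\pi^\top=2\operatorname{tr}(XBX)-\operatorname{tr}(XBXB^\top)\ge2\operatorname{tr}\big(BX(I+A)^{-1}X\big).$$
Take expectations and use $\mathbb EB\succeq q(A)$. The right side becomes at least $\sum_{j,l}G_1(\lambda_j,\lambda_l)X_{jl}^2$.

**Part (b).** We now work on symmetric $2d\times2d$ matrices, with the orthogonal projections $Q_iZ=Z-\hat P_iZ\hat P_i$. Call the upper left $d\times d$ submatrix the *corner*. Define three projections:

- $I-\Pi$ keeps the $n$ diagonal blocks of the corner.
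- $\Pi_0$ keeps the rest of the corner.
- $\Pi_1$ keeps everything outside the corner.

For $j\ne i$, the matrix $\hat P_i$ fixes every vector $(E_jz,0)$. So the only diagonal block of the corner that can be nonzero in an element of $\operatorname{ran}Q_i$ is the $i$th. This verifies Assumption 1. If $Z$ is supported on the corner, then
$$\sum_i|Q_iZ|^2\le2\sum_i|VE_iV^\top Z|^2=2|V^\top Z|^2=2\sigma|Z|^2.$$
We may therefore take $\beta=2\sigma$.

Given a symmetric $X$, let $Y=A^{-1/2}XA^{-1/2}$, and let the symmetric matrix $W$ solve $AW+WA=Y$. Define
$$u_i=V(E_iAW+WAE_i)V^\top.$$
Since $\hat P_iVE_i=0$, we have $u_i\in\operatorname{ran}Q_i$. The sum is $x=UXU^\top$, whose corner is $\sigma Y$.

Let $\mathsf DZ=\sum_iE_iZE_i$ and $K=2AWA$. Expanding the squares gives
$$|u|^2=2\operatorname{tr}(AWAWA)+\frac12|\mathsf DK|^2=\sum_{j,l}\frac{X_{jl}^2}{\lambda_j+\lambda_l}+\frac12|\mathsf DK|^2.\tag{C.1}$$
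Below, $\gamma$ and $m$ are evaluated at $(\lambda_j,\lambda_l)$. We have
$$\frac1{\lambda_j+\lambda_l}\le\frac\gamma{2\sigma},\qquad\sigma Y_{jl}=\gamma X_{jl},\qquad K_{jl}=\frac{2\sqrt{\lambda_j\lambda_l}}{\lambda_j+\lambda_l}X_{jl}.$$
The last coefficient lies in $[\gamma,1]$. Thus $N=K-\sigma Y$ satisfies $|N_{jl}|\le(1-\gamma)|X_{jl}|$. Since $E_i(I+A)E_i=2E_i$,
$$|\mathsf DN|^2\le2\sum_i|E_iN(I+A)^{-1/2}|^2=\sum_{j,l}mN_{jl}^2\le\sum_{j,l}m(1-\gamma)^2X_{jl}^2.$$
Separating diagonal and off-diagonal blocks gives
$$|\mathsf DK|^2+|\Pi_0x|^2=|\sigma Y+\mathsf DN|^2\le(1+3\sigma)|\sigma Y|^2+\Big(1+\frac1{3\sigma}\Big)|\mathsf DN|^2.$$
Also $|\Pi_0x|\le|\sigma Y|$ and $|\Pi_1x|^2=\sum_{j,l}(1-\gamma^2)X_{jl}^2$.

Substitute these bounds and (C.1) into Theorem 3(b), with $w=U\Xi U^\top$ for a symmetric $\Xi$. We obtain
$$2X\cdot\Xi-\Xi\cdot(\Xi-\mathcal T\Xi)\le\sum_{j,l}\frac{X_{jl}^2}{G_2(\lambda_j,\lambda_l)}.$$
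Choosing $X_{jl}=G_2(\lambda_j,\lambda_l)\Xi_{jl}$ proves the claim for $\Xi$. ∎

### C.3 Ill-Conditioned Case

*Proof of Theorem 5.* Put $\epsilon=20\sigma$ and
$$\tau=\frac1{2\sigma}+\frac12-\frac1n+80\sigma^2,\qquad\tau_1=\chi\,\frac{1+\sigma}{2\sigma},\qquad\tau_2=\frac1{2\sigma}+\frac12+4\sigma.$$
By Lemma 4, it suffices to show $(1-\epsilon)G_1+\epsilon G_2\ge1/\tau$ for all $\sigma\le\lambda\le\mu$. Note that $q$ is increasing and $q(1)\ge1/10$.

*Case $\lambda\le1$.* We first show $G_1\ge1/\tau_1$. If $\mu\ge1$, then $G_1\ge q(1)/2\ge1/20\ge1/\tau_1$. If $\mu\le1$, the rearrangement inequality gives
$$G_1\ge\frac{q(\lambda)}{1+\lambda}+\frac{q(\mu)}{1+\mu}.$$
The function $(1+\lambda)/q(\lambda)$ is convex. It equals $2\tau_1$ at $\sigma$ and is at most $20\le2\tau_1$ at $1$. So again $G_1\ge1/\tau_1$.

Since $m\le2$ and $19\le1/(6\sigma)$, we also have
$$\frac1{G_2}\le\frac\gamma{2\sigma}+\frac12+4\sigma+\Big(19+\frac1{3\sigma}\Big)(1-\gamma)\le\tau_2.$$
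For $\sigma\le1/500$,
$$\tau_1=\frac1{2\sigma}+\frac12-\frac{1-\sigma^2}{240n\sigma}\le\frac1{2\sigma}+\frac12-\frac2n.$$
Hence $(1-\epsilon)\tau_1+\epsilon\tau_2\le\tau$, and convexity of the reciprocal gives the claim.

*Case $\lambda>1$.* Here $m\le1$ and $\gamma\le\sigma$. Thus $G_1\ge m/10$ and $1/G_2\le10+m/(6\sigma)$. It follows that
$$(1-\epsilon)G_1+\epsilon G_2\ge\frac{(1-\epsilon)m}{10}+20\sigma\Big(\frac1{10}-\frac m{600\sigma}\Big)\ge2\sigma\ge\frac1\tau.\qquad∎$$

*Proof of Corollary 6.* Write $(1-\sigma/n)^{2n}=\exp(-\ell)$, so that $2\sigma\le\ell\le2\sigma/(1-\sigma/n)$. The inequality $\coth z\ge1/z+z/3-z^3/45$ gives
$$\frac1{1-\exp(-\ell)}\ge\frac1\ell+\frac12+\frac\ell{12}-\frac{\ell^3}{720}\ge\frac1{2\sigma}+\frac12-\frac1{2n}+0.166\,\sigma.$$
Since $80\sigma^2\le0.16\,\sigma$, this strictly exceeds the bound of Theorem 5. Thus $\rho<\exp(-\ell)$. The other claims follow from Lemma 1 and $|w|^2\le2f(w)/\sigma$. ∎

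### C.4 General Case

*Proof of Theorem 7.* For (a), use the projections and the family $u$ from the proof of Lemma 4(b), now with $\Pi=I$. Equation (C.1) holds for every $\sigma$ and gives $|u|^2\le(\frac1{2\sigma}+\frac12)|X|^2$. By Theorem 3(a),
$$2X\cdot\Xi-\Xi\cdot(\Xi-\mathcal T\Xi)\le\Big(\frac1{2\sigma}+10\Big)|X|^2.$$
Taking $X=\Xi/(\frac1{2\sigma}+10)$ proves the claim.

For (b), equation (1) and $A=\Gamma_\pi+\Gamma_\pi^\top-I$ give
$$|T_\pi|^2=n-\operatorname{tr}(\Gamma_\pi^{-1}A\Gamma_\pi^{-\top})=|\Gamma_\pi^{-1}|^2-n.$$
List the coordinates in the order $\pi$. Then $\Gamma_\pi^{-1}$ is lower triangular with unit diagonal, and its entries on the $k$th subdiagonal equal $-(1-\sigma)\sigma^{k-1}$. Therefore
$$\rho\ge\frac{I\cdot\mathcal TI}n=(1-\sigma)^2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\sigma^{2k-2}\ \longrightarrow\ \frac{1-\sigma}{1+\sigma}\qquad(n\to\infty).$$
This limit corresponds to the relaxation time $1/(2\sigma)+1/2$. ∎
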